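# Can Entropy Learning Understate the Value of Its Own Treatment Regime?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Entropy learning fits a dynamic treatment regime by minimizing a logistic surrogate loss, and then reports the regime's value on the same data. The reported value can be much too high. We ask how far it can be too low. In a single stage, the understatement is $O(n^{-1/2})$ for every function class, penalty and data distribution. Indeed, training errors minus test errors is stochastically dominated by Smirnov's two-sample statistic, and this bound is attained. Backward induction changes the answer. If the stage-$t$ rules have Vapnik–Chervonenkis dimension $q_t$, the worst-case understatement is of exact order $\sqrt{Q/n}$, where $Q=\max_{s<t}\min\{q_s,\,q_t\log(en/q_t)\}$. Thus any one stage may be arbitrarily complex, but two may not. For unpenalized linear rules whose last stage has the most coefficients, the exact order is set by the second largest stage dimension. The upper bounds give finite-sample confidence limits that need neither a margin condition nor a correct model.

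**Key words and phrases:** Dynamic treatment regime, entropy learning, polynomial method, resubstitution, Smirnov statistic.

## 1. Introduction

A trial used to learn a treatment regime is usually also used to estimate the regime's value. Outcome weighted learning (Zhao et al., 2012, 2015) obtains the regime from a backward sequence of weighted classification problems. Jiang, Song, Li and Zeng (2019) solve these problems with the entropy loss and attach a Wald interval to the in-sample value $\hat V$. Their theory treats linear rules of fixed dimension, and assumes that very few patients lie near a decision boundary.

Outside that setting, $\hat V$ can greatly exceed the true value $V(\hat d)$ of the fitted regime $\hat d$. One would still like to trust a disappointing result, and to abandon a regime that looks poor even on its training data. This is justified if $\hat d$ maximizes the empirical value over a class, because $V(\hat d)-\hat V$ is then at most the sampling error of the best regime in the class. Entropy learning, however, is fitted by one criterion and scored by another. Under misspecification it need not approach the best regime, and the comparison fails.

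In this paper, we determine how large the understatement $V(\hat d)-\hat V$ can be. With one stage it is of order $n^{-1/2}$, with no complexity term at all. With several stages it is governed by pairs of stages: a later stage can react to chance imbalances in an earlier treatment, and steer the earlier rule toward the under-represented arm. We prove matching upper and lower bounds for every configuration of stage complexities. We also show that the downward bias occurs for the linear estimator of Jiang et al. (2019) itself.

The closest earlier results are of three kinds. Uniform convergence bounds (Vapnik and Chervonenkis, 1971; Sakaguchi, 2021) control both directions of error, but pay for the most complex stage. Corrections to the in-sample estimate rely on fixed-dimensional asymptotics (Laber and Murphy, 2011) or on a Gaussian model (Chen et al., 2025). Bounds free of class complexity have been derived from algorithmic stability (Bousquet and Elisseeff, 2002) or from compression (Campi and Garatti, 2023; Garatti and Campi, 2026). The estimators studied here need not be stable, and under the entropy loss every observation typically affects the fit. It is also known that adding an observation to the sample cannot increase its own fitted loss (Mukherjee et al., 2006). That fact compares expectations at two different sample sizes, and gives no tail bound.

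Our proofs use the linear algebra method of extremal set theory, in the forms developed by Frankl and Pach (1984) and Alon, Babai and Suzuki (1991). The sets that we count resemble the non-clashing representatives of Kuzmin and Warmuth (2007). The passage from a test sample to the population follows Panchenko (2003). To our knowledge, the application to surrogate loss minimization and the multi-stage rates are new.

Section 2 describes the estimator and a counting argument. Section 3 states the main results, and Section 4 gives the trials that attain the lower bounds. Section 5 concludes. All proofs are in the supplementary materials that follow.

## 2. Method

### 2.1 Entropy learning and its reported value

A patient's record consists of covariates $\mathbf X_t$, a treatment $A_t\in\{-1,1\}$ and a reward $R_t$, for $t=1,\ldots,T$. The vector $\mathbf X_t$ may include any part of the history. Let $\pi_t$ be the known probability, given the history, of the treatment received at stage $t$. For a regime $d=(d_1,\ldots,d_T)$, put

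$$W_t=\frac{\sum_{j\ge t}R_j}{\prod_{j\ge t}\pi_j},\qquad I_t(d)=I\{A_t=d_t(\mathbf X_t)\}.$$

We observe $n$ independent and identically distributed records, indexed by $i$.

Up to a factor of two, the entropy loss of a function $f$ is $\phi\{Af(\mathbf X)\}$, where $\phi(y)=\log(1+e^{-y})$. For $t=T,\ldots,1$, let $\hat f_t$ minimize

$$\sum_{i=1}^n W_{ti}\Big\{\prod_{j>t}I_{ji}(\hat d)\Big\}\phi\{A_{ti}f(\mathbf X_{ti})\}+\lambda_t(f) \tag{2.1}$$

over a class $\mathcal F_t$, and let $\hat d_t=\operatorname{sgn}\hat f_t$, with $\operatorname{sgn}0=1$. Here $\lambda_t$ is a real-valued penalty. Functions may take the values $\pm\infty$, and $0\cdot\infty=0$. A patient is *retained* at stage $t$ if the product in braces equals one. The value of a regime, the reported value and the *understatement* are

$$V(d)=\mathbb E\Big\{W_1\prod_tI_t(d)\Big\},\qquad \hat V=\frac1n\sum_{i=1}^nW_{1i}\prod_tI_{ti}(\hat d),\qquad \Gamma=V(\hat d)-\hat V .$$

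In *linear entropy learning*, $\lambda_t=0$ and $\mathcal F_t$ consists of the affine functions of $\mathbf X_t$ and their pointwise limits. Every sequence of affine functions has a subsequence converging pointwise in $[-\infty,\infty]$, so a minimizer exists even for separable data. It equals the estimator of Jiang et al. (2019) whenever the latter exists and is unique.

### 2.2 Counting the unfavorable training sets

Fix a cohort of $2n$ records, and let $\Omega$ be the family of $n$-element subsets of $[2n]=\{1,\ldots,2n\}$. Each $S\in\Omega$ is a possible training set. Consider one stage and a subfamily $\Omega_0\subseteq\Omega$. For the fit obtained from $S\in\Omega_0$, let $\ell_{Si}\in[0,\infty]$ be its weighted loss on record $i$, let $\lambda_S$ be its penalty, and let $G_S\subseteq[2n]$ be the set of records that agree with it. We use only the following two properties, for $S,S'\in\Omega_0$.

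(I) The quantity $\sum_{i\in S}\ell_{Si}+\lambda_S$ is finite and is at most $\sum_{i\in S}\ell_{S'i}+\lambda_{S'}$.

(II) If $i\in G_S$, then $\ell_{Si}<\infty$. If $i\in G_S\setminus G_{S'}$, then $\ell_{Si}<\ell_{S'i}$.

The first is optimality. The second says that agreement with a given record costs less than disagreement. Both are preserved if every $G_S$ is intersected with one fixed set. Define

$$C_S=(S\cap G_S)\cup(S^c\setminus G_S),$$

the set of training records that agree and test records that disagree. It is small exactly when the fit does better on the test half than on the training half. The next result shows that this is rare.

**Proposition 1.** *Assume (I) and (II). Let $S$ be uniform on $\Omega$, and let $B$ be uniform on all subsets of $[2n]$.*

*(a) For $r=0,\ldots,n$,*
$$P(S\in\Omega_0,\ |C_S|\le n-r)\le\binom{2n}{n-r}\Big/\binom{2n}{n}.$$

*(b) Let $H$ be a function of subsets of $[2n]$ that decreases by an amount in $[0,1]$ whenever an element is added. Then, for every real $a$,*
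$$P\{S\in\Omega_0,\ H(C_S)\ge a+\sqrt n\}\le 3P\{H(B)\ge a\}.$$

## 3. Finite-Sample Theory for the Reported Value

We use the following conditions.

(B1) All rewards are positive, and $W_1\le M$ for a constant $M$.

(B2) The classes and penalties are nonrandom, although they may depend on $n$. For every sample, the minimum in (2.1) is finite and attained. The minimizer is selected measurably, and otherwise arbitrarily.

(B3) The class $\{\operatorname{sgn}f:f\in\mathcal F_t\}$ has Vapnik–Chervonenkis (VC) dimension at most $q_t\in\{1,\ldots,n\}$. By convention, $q_t=n$ imposes no restriction.

### 3.1 A single stage

For a cohort of $2n$ records, let $\hat d^S$ be the regime fitted to $S\in\Omega$, and define

$$\Delta(S)=\frac1M\Big\{\sum_{i\notin S}W_{1i}\prod_tI_{ti}(\hat d^S)-\sum_{i\in S}W_{1i}\prod_tI_{ti}(\hat d^S)\Big\}. \tag{3.1}$$

If $T=1$ and all weights equal $M$, this is the number of training errors minus the number of test errors.

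For $S$ uniform on $\Omega$, Smirnov's one-sided two-sample statistic is $K_n=\max_{0\le c\le 2n}(|S^c\cap[c]|-|S\cap[c]|)$. Gnedenko and Korolyuk (1951) showed that

$$P(K_n\ge r)=\binom{2n}{n-r}\Big/\binom{2n}{n},\qquad r=0,\ldots,n. \tag{3.2}$$

**Theorem 1.** *Let $T=1$, and assume (B1) and (B2).*

*(a) For every cohort and every nondecreasing convex $\psi$, we have $\mathbb E\psi\{\Delta(S)\}\le\mathbb E\psi(K_n)$. If all weights equal $M$, then $\Delta(S)$ is stochastically dominated by $K_n$.*

*(b) For every cohort with distinct covariate values and all weights equal to $M$, there are a class and a penalty for which $\Delta(S)=K_n$ for all $S$.*

*(c) For every data distribution, $\mathbb E(\Gamma_+^2)\le M^2/n$, where $y_+=\max(y,0)$. Moreover, for $0<\alpha<1$, with probability at least $1-\alpha$,*

$$V(\hat d)\le\hat V+\frac Mn\sqrt{(n+1/2)\log(e/\alpha)} . \tag{3.3}$$

**Remark 1.** At $\alpha=0.05$, the margin in (3.3) is about $2M/\sqrt n$. Hoeffding's inequality gives $1.22M/\sqrt n$ for a rule chosen before the trial. No bound of this kind holds for $-\Gamma$: with constant rewards, fair randomization and a class that interpolates the treatments, $\hat V=2V(\hat d)$.

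**Remark 2.** Our upper bounds use only that $\phi\ge0$ and that $\phi(y)<\phi(0)<\phi(y')$ for $y>0>y'$. They therefore cover the hinge and exponential losses. With equal weights, Theorem 1(a) applies to ordinary binary classifiers, including penalized logistic regression, support vector machines and global minimizers of the cross-entropy over a neural network class.

### 3.2 Multiple stages

For $T\ge2$, define

$$Q=\max_{s<t}\ \min\{q_s,\ q_t\log(en/q_t)\}. \tag{3.4}$$

**Theorem 2.** *Assume (B1)–(B3). There is an absolute constant $c_0$ such that, for all $x\ge1$,*

$$P\Big\{\Gamma\ge\frac{M}{\sqrt n}\big(c_0T\sqrt Q+2\sqrt x\big)\Big\}\le 6e^{1-x}.$$

Call a trial *standard* if its treatments are assigned by independent fair coins and its rewards lie in $(0,4]$. Let $\mathcal E_n(q_1,\ldots,q_T)$ be the supremum of $\mathbb E\Gamma_+$ over standard trials and over classes and penalties satisfying (B2) and (B3).

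**Theorem 3.** *There are positive constants $c_1,c_2$, depending only on $T$, such that for all $n$ and all $q_1,\ldots,q_T$,*

$$c_1\sqrt{Q/n}\le\mathcal E_n(q_1,\ldots,q_T)\le c_2\sqrt{Q/n}.$$

*The lower bound holds already for finite classes without penalties.*

**Remark 3.** Let $q_{(2)}$ be the second largest of the $q_t$. Then $q_{(2)}\le Q\le q_{(2)}\log(en/q_{(2)})$. For fixed $T$, the understatement therefore vanishes uniformly if and only if $q_{(2)}=o(n)$. The order of the stages also matters. With two stages, one unrestricted and one of VC dimension one, the rate is $n^{-1/2}$ if the unrestricted stage comes last and $\sqrt{(\log n)/n}$ if it comes first.

### 3.3 Linear decisions

The classes used to prove Theorem 3 are designed for that purpose, so it is natural to ask whether linear rules behave better. Linear entropy learning with $q_t\le n$ coefficients at stage $t$, including the intercept, satisfies (B3). Taking limits adds no sign patterns on a finite set, since one can slightly increase the intercept of an approximating function. Let $\mathcal E_n^{\rm lin}(q_1,\ldots,q_T)$ be the supremum of $\mathbb E\Gamma_+$ for this procedure over standard trials.

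**Theorem 4.** *There is a constant $m_1$, depending only on $T\ge2$, such that in Model 2 below, linear entropy learning satisfies*

$$\mathbb E\hat V\le\mathbb EV(\hat d)-\tfrac12\sqrt{J/n}\qquad\text{whenever } n\ge m_1J. \tag{3.5}$$

*Consequently, if $n\ge m_1$ and $q_{(2)}\ge2$, then*

$$c_3\sqrt{q_{(2)}/n}\le\mathcal E_n^{\rm lin}(q_1,\ldots,q_T)\le c_2\sqrt{Q/n},$$

*where $c_3>0$ depends only on $T$. If $q_T=\max_tq_t$, then $Q=q_{(2)}$ and the two bounds are of the same order.*

The last condition holds whenever each rule uses the accumulated history.

## 4. Least Favorable Trials

Fix two stages $s<t$. In both models, the treatments are fair coins, $L$ is uniform on $\{1,\ldots,J\}$, and $U$ is uniform on $\{0,1\}$. All baseline variables and treatments are independent.

MODEL 1. There are two further baseline variables: $L'$, uniform on $\{1,\ldots,b\}$, and a marker $\mathbf Z$, uniform on $\{-1,1\}^b$. The rewards are $R_t=1+I(U=0,A_s=A_t)$ and $R_r=1$ for $r\ne t$. For a $J\times b$ sign matrix $\sigma$ with rows $\sigma_j$, let $\zeta_\sigma=1$ if $\mathbf Z=\sigma_L$, and $\zeta_\sigma=-1$ otherwise. The classes at stages $s$ and $t$ consist of the functions

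$$f_{s,\sigma}=U\epsilon\,\sigma_{LL'}+(1-U)\zeta_\sigma,\qquad f_{t,\sigma}=U\,I(A_s\ne\sigma_{LL'})+(1-U)\epsilon\,\zeta_\sigma,$$

where $\epsilon>0$ is small. All other classes are $\{0\}$, and there are no penalties.

In this model, stage $t$ uses the patients with $U=1$ to detect chance imbalances in $A_s$. It encodes $b$ of these imbalances in a single marker value, which stage $s$ then reads from the retained patients with $U=0$. This encoding produces the logarithm in (3.4).

MODEL 2. Let $Y=I(A_sA_t=2U-1)$ and $\delta=1/(2T)$. The rewards are

$$R_s=1+3U-(t-2)\delta,\qquad R_t=1+Y-(T-t)\delta,\qquad R_r=\frac{3+A_r}{8T}\quad(r\ne s,t).$$

The linear decision functions are $f_s=\alpha_L$ and $f_t=\beta_L+\gamma_LA_sU$, with $J$ and $2J$ coefficients. The other stages have only an intercept. For $T=2$, the rewards are simply $R_1=1+3U$ and $R_2=1+Y$.

The proof of Theorem 4 shows that in any given stratum $L=j$, with probability tending to one as $n/J\to\infty$, the fitted regime gives every patient the largest possible reward. Its value is nevertheless understated:

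$$\sqrt{n/J}\ \mathbb E\Gamma\longrightarrow 2^{(T-t)/2}\cdot6\sqrt{\frac{2}{77\pi}}\approx0.546\cdot2^{(T-t)/2}. \tag{4.1}$$

This does not conflict with Theorem 2 of Jiang et al. (2019). Half of the patients lie on the limiting stage-$t$ boundary, so their margin condition (A3) fails.

## 5. Discussion

After single-stage entropy learning, a poor in-sample value is reliable evidence against the fitted rule, however flexible the class. After backward induction, the same conclusion holds uniformly only if at most one stage has complexity comparable to $n$.

Several questions remain. First, when the largest linear stage is not the last, the bounds in Theorem 4 can differ by the square root of a logarithm. Theorem 3 shows that an argument using only VC dimensions cannot remove this factor.

Second, our proofs require exact minimization, known randomization probabilities and a prespecified penalty. Tuning over a finite grid can be handled by a union bound, but local minimizers and estimated propensities are not covered.

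Finally, the smooth losses of Jiang et al. (2019) include some, such as the quadratic loss, that penalize large correct margins. These violate (II), and our results do not apply to them.

## Supplementary Materials

### S1. Proof of Proposition 1

For $F\subseteq[2n]$, write $x_i(F)=I(i\in F)$ and $x_B=\prod_{i\in B}x_i$. For a family $\mathcal D$ closed under taking subsets, let $\mathcal L(\mathcal D)$ be the span of $\{x_B:B\in\mathcal D\}$. Let $\rho(\mathcal D)$ be the dimension of its restriction to $\Omega$. We first show that

$$\#\{S\in\Omega_0:C_S\in\mathcal D\}\le\rho(\mathcal D). \tag{S.1}$$

By (II) and the finiteness of $\Omega_0$, there are real numbers $\theta_i$ such that, for all $S\in\Omega_0$, we have $\ell_{Si}<\theta_i$ if $i\in G_S$ and $\ell_{Si}>\theta_i$ otherwise. Define

$$\Phi(S)=\sum_{i\in S}(\ell_{Si}-\theta_i)+\lambda_S,\qquad g_S=\prod_{i\in C_S\cap S}x_i\prod_{i\in C_S\setminus S}(1-x_i).$$

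Then $g_S(S)=1$. Suppose that $g_S(S')\ne0$ for some $S'\in\Omega_0$ different from $S$. The sets $S$ and $S'$ agree on $C_S$, so $S\setminus S'$ is disjoint from $G_S$, and $S'\setminus S\subseteq G_S$. Passing from $S$ to $S'$ thus removes only positive terms $\ell_{Si}-\theta_i$ and adds only negative ones. By (I),

$$\Phi(S')\le\sum_{i\in S'}(\ell_{Si}-\theta_i)+\lambda_S<\Phi(S).$$

When $\Omega_0$ is ordered by $\Phi$, the matrix $\{g_S(S')\}$ is therefore triangular with unit diagonal. Hence the $g_S$ are linearly independent on $\Omega$. Since $C_S\in\mathcal D$ implies $g_S\in\mathcal L(\mathcal D)$, (S.1) follows.

*Part (a).* Let $\mathcal D$ consist of the sets of size at most $k=n-r$. For $|B|\le k$, we have on $\Omega$

$$\sum_{B'\supseteq B,\ |B'|=k}x_{B'}=\binom{n-|B|}{k-|B|}x_B ,$$

and the coefficient is positive. The monomials of degree exactly $k$ thus span the restriction, so $\rho(\mathcal D)\le\binom{2n}{k}$.

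*Part (b).* The family $\mathcal D_y=\{F:H(F)\ge y\}$ is closed under taking subsets. Put $\mathcal L_y=\mathcal L(\mathcal D_y)$, a space of dimension $|\mathcal D_y|$. Since adding an element lowers $H$ by at most one, multiplication by $\sum_ix_i-n$ maps $\mathcal L_{y+1}$ into the functions in $\mathcal L_y$ that vanish on $\Omega$. Its kernel $\mathcal N$ consists of the functions in $\mathcal L_{y+1}$ that vanish off $\Omega$. Hence

$$\rho(\mathcal D_y)\le|\mathcal D_y|-|\mathcal D_{y+1}|+\dim\mathcal N.$$

The characters $F\mapsto(-1)^{|F\cap B|}$, $B\in\mathcal D_{y+1}$, form an orthogonal basis of $\mathcal L_{y+1}$. Every diagonal entry of the orthogonal projection onto $\mathcal L_{y+1}$ therefore equals $|\mathcal D_{y+1}|/4^n$. The diagonal entries of the projection onto $\mathcal N$ are no larger, and they vanish off $\Omega$. Taking the trace gives $\dim\mathcal N\le|\Omega||\mathcal D_{y+1}|/4^n$.

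Write $p(y)=|\mathcal D_y|/4^n=P\{H(B)\ge y\}$. Using (S.1) and $|\Omega|\ge4^n/(2\sqrt n)$, we obtain

$$P\{S\in\Omega_0,\ H(C_S)\ge y\}\le2\sqrt n\,\{p(y)-p(y+1)\}+p(y+1).$$

Average over $y\in[a,a+\sqrt n]$. The average of the left side is at least its value at $a+\sqrt n$. The average of the right side is at most $2\int_a^{a+1}p(y)\,dy+p(a)\le3p(a)$. ∎

### S2. Proof of Theorem 1

*Part (a).* Take $\Omega_0=\Omega$, $\ell_{Si}=W_{1i}\phi\{A_{1i}\hat f_1^S(\mathbf X_{1i})\}$ and $G_S=\{i:I_{1i}(\hat d^S)=1\}$. Property (I) holds by (B2). If a record agrees with $f$ and not with $g$, then $Af\ge0\ge Ag$, and the two are not both zero. This gives (II).

For $y\in[0,1)$, put $G_S^y=G_S\cap\{i:W_{1i}>My\}$ and $\Delta^y=|S^c\cap G_S^y|-|S\cap G_S^y|$. The set $C_S$ formed from $G_S^y$ has size $n-\Delta^y$. By Proposition 1(a) and (3.2), $\Delta^y$ is stochastically dominated by $K_n$. This proves the assertion for equal weights. In general $\Delta=\int_0^1\Delta^y\,dy$, and Jensen's inequality gives the first assertion.

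*Part (b).* Let $\eta=1/(10n)$. For $c=0,\ldots,2n$, define $f_c$ on the cohort by

$$\phi\{A_{1i}f_c(\mathbf X_{1i})\}=\log2+\eta\{2(i-c)-3/2+I(i\le c)\}.$$

The right side is positive. It is below $\log 2$ for $i\le c$ and above $\log2$ for $i>c$, so $f_c$ agrees with exactly the records in $[c]$. With the penalty $\lambda_1(f_c)=M\eta(2n-1/2)c$, the objective is a term free of $c$ minus

$$\tfrac12M\eta\,(|S^c\cap[c]|-|S\cap[c]|).$$

Every minimizer therefore has $\Delta(S)=K_n$.

*Part (c).* Draw the cohort independently from the population. For each $S$, the conditional mean of $\Delta(S)$ given the records in $S$ is $n\Gamma/M$, computed from those records. Hence, for any $T$ and any convex $\psi$,

$$\mathbb E\psi(n\Gamma/M)\le\mathbb E\psi\{\Delta(S)\}. \tag{S.2}$$

The identity $\sum_{r\ge1}r\binom{2n}{n-r}=\frac n2\binom{2n}{n}$ gives $\mathbb EK_n^2=\sum_{r\ge1}(2r-1)P(K_n\ge r)\le n$. Taking $\psi(y)=y_+^2$ proves the moment bound.

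For the tail bound, fix $x\ge1$, $v>0$ and $a$, and consider the nondecreasing convex function

$$\psi(y)=\{(y-a)_+^2/v-(x-1)\}_+ .$$

It is at least one for $y\ge a+\sqrt{vx}$. If a random variable $\xi$ satisfies $P(\xi\ge a+\sqrt{vz})\le\kappa e^{-z}$ for all $z\ge0$, then

$$\mathbb E\psi(\xi)\le\int_{x-1}^\infty\kappa e^{-z}dz=\kappa e^{1-x}. \tag{S.3}$$

With $y_j=(2j-1)/(2n+1)$, formula (3.2) gives

$$P(K_n\ge r)=\prod_{j=1}^r\frac{1-y_j}{1+y_j}\le\exp\Big(-2\sum_{j=1}^ry_j\Big)=\exp\Big(-\frac{r^2}{n+1/2}\Big).$$

The bound extends to real $r\ge0$ because $K_n$ is an integer. Thus (S.3) applies to $K_n$ with $a=0$, $v=n+1/2$ and $\kappa=1$. Part (a), (S.2) and Markov's inequality, with $x=\log(e/\alpha)$, give (3.3). ∎

### S3. Proof of Theorem 2

We use four standard facts; see Boucheron, Lugosi and Massart (2013). Here the $\varepsilon_i$ are independent fair signs.

1. A set $\mathcal V\subseteq\{0,1\}^N$ of VC dimension at most $q$, with $1\le q\le N$, has at most $(eN/q)^q$ elements.
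2. For the same set, $\mathbb E\max_{v\in\mathcal V}\sum_i\varepsilon_iv_i\le c\sqrt{Nq}$, where $c$ is absolute.
3. For any finite $\mathcal V\subset\mathbb R^N$, applying a 1-Lipschitz map to each coordinate does not increase this expected maximum.
4. A function of $N$ independent variables, each of which can change it by at most one, exceeds its mean by $y\ge0$ with probability at most $e^{-2y^2/N}$.

Since $\Gamma\le M$, we may assume $Q<n$. Let $k$ be the first stage with $q_k>Q$, or let $k=T$ if there is none. By (3.4),

$$q_t\le Q\quad(t<k),\qquad q_t\log(en/q_t)\le Q\quad(t>k).$$

In particular, every stage other than $k$ has $q_t<n$, and hence a true VC bound. Fix a cohort of $2n$ records.

*The later stages.* Let $\mathcal P$ be the set of vectors $\tau=(\prod_{t>k}I_{ti}(d))_{i\le2n}$, as the rules range over their classes. By Fact 1,

$$\log|\mathcal P|\le\sum_{t>k}q_t\log(2en/q_t)\le2TQ.$$

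Partition $\Omega$ into families $\Omega_\tau$ according to the vector produced by $\hat d^S$. On each $\Omega_\tau$, properties (I) and (II) hold with

$$\ell_{Si}=\tau_iW_{ki}\phi\{A_{ki}\hat f_k^S(\mathbf X_{ki})\},\qquad G_S=\{i:\tau_iI_{ki}(\hat d^S)=1\},$$

because $W_{ki}>0$. This defines $C_S$ for every $S\in\Omega$.

*The earlier stages.* Let $\mathcal U\subset[0,1]^{2n}$ be the set of vectors with entries $u_i=(W_{1i}/M)\prod_{t<k}I_{ti}(d)$. Write $u(F)=\sum_{i\in F}u_i$, and put

$$H(F)=\max_{u\in\mathcal U}\{u([2n])/2-u(F)\}.$$

This function satisfies the hypothesis of Proposition 1(b). For uniform $B$, its mean is $h=\frac12\mathbb E\max_u\sum_i\varepsilon_iu_i$. Since $\prod_{t<k}I_t=(\sum_{t<k}I_t-k+2)_+$, Facts 2 and 3 give $h\le cT\sqrt{nQ}$. Fact 4 gives $P\{H(B)\ge h+\sqrt{nz}\}\le e^{-z}$ for $z\ge0$.

*Combining the stages.* Let $u\in\mathcal U$ be the vector produced by $\hat d^S$. Then

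$$\Delta(S)=u(S^c\cap G_S)-u(S\cap G_S)=u(S^c)-u(C_S)\le H(S)+H(C_S).$$

Apply Proposition 1(b) to each $\Omega_\tau$ and sum over $\tau$. This gives

$$P\{H(C_S)\ge h+\sqrt n+\sqrt{n(z+\log|\mathcal P|)}\}\le3e^{-z}.$$

Proposition 1(b) also applies with zero losses, zero penalties and $G_S=[2n]$, in which case $C_S=S$. Hence $P\{H(S)\ge h+\sqrt n+\sqrt{nz}\}\le3e^{-z}$. As $Q\ge1$, there is an absolute $c_0$ such that, for every cohort,

$$P\{\Delta(S)\ge c_0T\sqrt{nQ}+2\sqrt{nz}\}\le6e^{-z},\qquad z\ge0.$$

Now apply (S.3) with $a=c_0T\sqrt{nQ}$, $v=4n$ and $\kappa=6$, followed by (S.2) and Markov's inequality. ∎

### S4. Proof of Theorem 3

The upper bound follows by integrating Theorem 2, with $M=4T2^T$. Below, $c$ and $c'$ are positive constants depending only on $T$. We first show that there are integers $b_0$ and $m_0$, depending only on $T$, such that in Model 1

$$\mathbb E\Gamma\ge c\sqrt{Jb/n}\qquad\text{if } b\ge b_0 \text{ and } n\ge m_0J4^b. \tag{S.4}$$

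Limits are taken along arbitrary sequences with $n/(J4^b)\to\infty$, so they are uniform in all indices. There are finitely many samples and matrices $\sigma$. We may therefore choose $\epsilon$ so small that, for any retained set, every minimizer also minimizes the objective with $\epsilon=0$.

*Stage $t$.* Let $\omega(a)=\log2-\phi(a)$, so that $\omega(1)>0$. Let $\Xi_{jg}$ be the sum of $A_{si}\omega(A_{ti})$ over patients with $U=1$, $(L,L')=(j,g)$ and $A_r=1$ for all $r>t$. At $\epsilon=0$, the objective is a constant plus a positive multiple of $\sum_{j,g}\sigma_{jg}\Xi_{jg}$. The fitted matrix $\tilde\sigma$ thus satisfies $\tilde\sigma_{jg}=-\operatorname{sgn}\Xi_{jg}$ whenever $\Xi_{jg}\ne0$.

*Stage $s$.* Let $\Lambda_{jz}^a$ be the sum of $W_{si}A_{si}$ over patients with $U=0$, $L=j$, $\mathbf Z=z$, $A_t=a$, and $A_r=1$ for all other $r>s$. Its mean is $an/(J2^{b+1})$, and its variance is at most $c'n/(J2^b)$. Fix $j$. By Chebyshev's inequality and a union bound, $a\Lambda_{jz}^a>0$ for all $a$ and $z$ with probability $1-O(J4^b/n)$.

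Since $\phi(-y)-\phi(y)=y$, row $j$ of the fitted matrix $\hat\sigma$ is a marker $z$ that maximizes the sum of $W_{si}A_{si}$ over retained patients with $U=0$, $L=j$ and $\mathbf Z=z$. That sum is $\Lambda_{jz}^{1}$ for $z=\tilde\sigma_j$, and $\Lambda_{jz}^{-1}$ otherwise. Hence $P(\hat\sigma_j=\tilde\sigma_j)\to1$.

*Patients with $U=1$.* Fix $(j,g)$. Let $N_a$ count the patients in this stratum with $U=1$, $A_s=a$ and all other treatments equal to one. Its mean is $\nu=n/(Jb2^{T+1})\to\infty$. With $D=N_1-N_{-1}$, the stratum contributes

$$\frac{T2^T}{n}\Big\{\nu-\frac{N_1+N_{-1}}2-\frac{\hat\sigma_{jg}D}{2}\Big\}$$

to $\Gamma$. The pair $(D,\Xi_{jg})$ is a sum of bounded, independent, centered vectors. Its variances are $2\nu$ and $2^{t-1}\nu\{\omega(1)^2+\omega(-1)^2\}$, and its covariance is $2\nu\omega(1)$. After standardization it is asymptotically normal, with a correlation $\varrho>0$ depending only on $t$.

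Since $D/\sqrt\nu$ is bounded in $L^2$, it follows that $\mathbb E(-\hat\sigma_{jg}D)=\sqrt{2\nu}\{\varrho\sqrt{2/\pi}+o(1)\}$. For large $m_0$, the $Jb$ strata therefore contribute at least $c\sqrt{Jb/n}$ to $\mathbb E\Gamma$.

*Patients with $U=0$.* Fix $j$, and divide these patients into cells according to $(\mathbf Z,A_1,\ldots,A_T)$. The fixed regime with $d_s=d_t=-1$ and all other treatments equal to one would contribute zero in expectation. The fitted regime differs from it at no more than two markers, and so in at most four cells. The variances of the cell counts sum to at most $n/J$, so the largest absolute deviation of a count from its mean has expectation at most $\sqrt{n/J}$. Summing over $j$, these patients contribute at least $-4M\sqrt{J/n}$. Taking $b_0$ large proves (S.4).

*Choice of $J$ and $b$.* The stage-$s$ class has $2^{Jb}$ members, so its VC dimension is at most $Jb$. At stage $t$, points with $U=1$ always receive treatment one. Two points with $U=0$ and the same $L$ either always receive the same treatment or never both receive treatment one. The stage-$t$ VC dimension is thus at most $J$.

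Let $s<t$ attain (3.4). If $q_s<b_0$ or $n<m_04^{b_0}$, then $Q\le c'$. In that case take all classes equal to $\{0\}$ and all rewards equal to one. Then $n\hat V/(T2^T)$ is binomial with parameters $n$ and $2^{-T}$, so $\mathbb E\Gamma_+\ge c/\sqrt n$, which suffices.

Otherwise let

$$J=\min\{q_t,\ \lfloor q_s/b_0\rfloor,\ \lfloor n/(m_04^{b_0})\rfloor\},$$

and let $b\ge b_0$ be the largest integer with $Jb\le q_s$ and $m_0J4^b\le n$. If $J<q_t$, then $J\ge cq_s\ge cQ$. If $J=q_t$, the maximality of $b$ gives either $2Jb>q_s$ or $\log(en/q_t)\le c'b$. In every case $Jb\ge cQ$, and (S.4) completes the proof. ∎

### S5. Proof of Theorem 4

Take limits along any sequence with $n/J\to\infty$. A *cell* is a value of $(L,U,A_1,\ldots,A_T)$. Each cell count has mean $\nu=n/(J2^{T+1})$ and variance at most $\nu$.

*Stages $r\ne s,t$.* The fitted intercept is positive if the sum of $A_{ri}\sum_{l\ge r}R_{li}$ over retained patients is positive. Whatever the later rules are, they retain a fraction $2^{r-T}$ of the cells. Neither retention nor the later rewards depend on $A_r$. With all counts replaced by $\nu$, the sum therefore equals $n2^{r-T}/(8T)$. The error is at most a constant times the total absolute deviation of the counts, which is $O_P(n/\sqrt\nu)$.

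Thus all these rules choose treatment one with probability tending to one, and we work on this event. For patients who follow these rules, the reward from stage $t$ onward is $1+Y$, and the total reward is $2+3U+Y$. The objectives at stages $s$ and $t$ separate over strata, so we fix $L=j$.

*Stage $t$.* Let $N_{auy}$ count the patients in the stratum with $(A_s,U,Y)=(a,u,y)$ and $A_r=1$ for all $r>t$. Its mean is $\mu=2^{t-2}\nu$. Put $D_{uy}=N_{1,u,y}-N_{-1,u,y}$.

When all eight counts are positive, the objective is strictly convex and coercive in $(\beta_j,\gamma_j)$, and functions with an infinite value in the stratum have infinite loss. When all counts equal $\mu$, the minimizer is $(0,\log2)$, and the Hessian there is diagonal by symmetry. For general counts, the negative derivative in $\beta_j$ at $(0,\log 2)$ is a positive multiple of

$$\tfrac23(D_{11}-D_{10})-D_{01}+\tfrac12D_{00}=\Xi/6,\qquad \Xi=4D_{11}-4D_{10}-6D_{01}+3D_{00}.$$

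The implicit function theorem, applied to the normalized counts, gives $\hat\gamma_j\to\log2$ in probability and $\hat\beta_j=c\,\Xi/\mu+O_P(1/\mu)$ with $c>0$. Also, $\Xi/\sqrt\mu$ has a nondegenerate normal limit. Put $\varsigma=\operatorname{sgn}\Xi$. With probability tending to one, the fitted rule is $\hat d_t=A_s$ when $U=1$, and $\hat d_t=\varsigma$ when $U=0$.

*Stage $s$.* Retained patients with $U=1$ have $Y=1$. Those with $U=0$ have $Y=1$ exactly when $A_s=-\varsigma$. For $U=1$ and $U=0$, the rewards from stage $s$ onward are thus $6$ and $3$ in arm $-\varsigma$, and $6$ and $2$ in arm $\varsigma$, each reduced by $(s-1)\delta$. The four groups have asymptotically equal sizes. Hence $\hat d_s=-\varsigma$ with probability tending to one, and every patient in the stratum who follows $\hat d$ has $Y=1$.

*The understatement.* Let $N'_{au}$ count the cell with $A_s=a$, $U=u$, $Y=1$ and $A_r=1$ for $r\ne s,t$. Put $D'_u=N'_{1,u}-N'_{-1,u}$. On the event described above, the stratum contributes to $\Gamma$ the amount

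$$\Gamma_j=\frac{2^T}{n}\big\{6(\nu-N'_{-\varsigma,1})+3(\nu-N'_{-\varsigma,0})\big\}=\frac{2^T}{n}\Big\{\xi+\frac\varsigma2(6D_1'+3D_0')\Big\},$$

where $\xi=9\nu-3(N'_{1,1}+N'_{-1,1})-\frac32(N'_{1,0}+N'_{-1,0})$ has mean zero. Both this expression and the true contribution have $L^2$ norm $O(\sqrt\nu/n)$. By the Cauchy–Schwarz inequality, the complementary event changes the expectation by $o(\sqrt\nu/n)$.

The variables $D_{uy}/\sqrt{2\mu}$ and $D'_u/\sqrt{2\nu}$ are jointly asymptotically normal, with mean zero and unit variances. The only nonzero correlations are those between $D_{u1}$ and $D'_u$, which equal $\sqrt{\nu/\mu}=2^{1-t/2}$. The coefficients of $\Xi$ have squared norm $77$. By uniform integrability,

$$\frac{\mathbb E\{\varsigma(6D_1'+3D_0')\}}{\sqrt{2\nu}}\longrightarrow\sqrt{\frac2\pi}\ 2^{1-t/2}\ \frac{6\cdot4-3\cdot6}{\sqrt{77}} .$$

The sequence was arbitrary, so the convergence is uniform in $j$ and $J$. Summing over $j$ and using $\sqrt{2\nu}=\sqrt{n/(J2^T)}$ gives (4.1). The limit exceeds $1/2$, which proves (3.5).

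Finally, let $s<t$ be two stages with the largest dimensions. Take $J=\min\{\lfloor q_{(2)}/2\rfloor,\lfloor n/m_1\rfloor\}$, and set all unused covariates to zero. Then $J\ge cq_{(2)}$, and (3.5) gives the lower bound on $\mathcal E_n^{\rm lin}$. The upper bound follows from Theorem 3. If $q_T$ is the largest dimension, then $q_{(2)}\le Q\le\max_{s<T}q_s=q_{(2)}$. ∎
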